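\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\tO}{\widetilde O}
\newcommand{\Ps}{\operatorname{Pr}^{\star}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}

\title{A sharp Bernstein-von Mises theorem for nonparametric fiducial inference with interval-censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When event times are seen only through repeated inspections, it is natural to ask how many inspections make inference as precise as with complete data. Cui, Hannig and Kosorok proved a complete-data Bernstein-von Mises theorem for their nonparametric fiducial distribution when all $n$ censoring intervals have length $o(n^{-2})$, which takes more than $n^2$ inspections per subject. In this paper, we find the exact threshold for $K$ independent inspection times per subject. For positive Lipschitz densities, the conclusion of their theorem holds if and only if $K/\{n^{1/5}(\log n)^{2/5}\}\to\infty$. Below this threshold, no other $\sqrt n$-consistent centering restores a continuous limit. Furthermore, the theorem holds in a range of $K$ in which the nonparametric maximum likelihood estimator is not uniformly $\sqrt n$-consistent. The proof rests on matching upper and lower bounds for the ranks in a random ordering consistent with the data.
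\end{abstract}

\noindent{\bf keywords:} Bernstein-von Mises theorem, Case $K$ censoring, Fiducial inference, Linear extension, Order polytope, Survival analysis

\section{Introduction}

In many follow-up studies the status of a subject is checked only at visits, so the event time $T$ is located in an interval $(L,R]$ between two of them. With $K$ visits per subject this is called case $K$ censoring. The standard estimator of the distribution function $F$ is the nonparametric maximum likelihood estimator (NPMLE) of \citet{turnbull}. For one or two continuously distributed visits, local rates are of cube root type, with a logarithmic gain when the visits can be arbitrarily close \citep{gw,gk}. \citet{tang} found a phase transition for current status data on a grid that is refined with the sample size.

Generalized fiducial inference \citep{hannig} supplies a distribution for $F$ without a prior. \citet{ch} developed it for right-censored data and proved a Bernstein-von Mises theorem. \citet{chk} extended the construction to arbitrary censoring intervals. Their Theorem~3.1 (we quote the arXiv version) states that if $n^2\max_i(R_i-L_i)\to0$ in probability, then the fiducial distribution, centered at the empirical distribution function of the unobserved event times and scaled by $n^{1/2}$, tends to a Brownian bridge. The proof shows that the intervals eventually stop overlapping. They conjectured that a Bernstein-von Mises theorem holds whenever the NPMLE converges at rate $\sqrt n$.

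Later fiducial Bernstein-von Mises theorems concern other settings, including parametric models \citep{borgert} and the Cox model \citep{che}. For interval-censored data, \citet{lc} and \citet{loots} study the fiducial distribution through the orderings consistent with the data. \citet{loots} and \citet{nicolay} determine the exponential rate of the proportion of such orderings when the law of the intervals is fixed. These results do not address the fluctuations of the fiducial bounds.

This paper determines when the conclusion of \citet{chk} holds under case $K$ censoring with independent inspection times. The contributions are three-fold.

(i) The conclusion holds if and only if $K/\{n^{1/5}(\log n)^{2/5}\}\to\infty$. The earlier condition requires $K/n^2\to\infty$. An elementary argument, valid for any censoring mechanism, lowers the exponent from $2$ to $1/2$. The main work is to go from $1/2$ to $1/5$, where the intervals are much longer than $n^{-1/2}$ and each overlaps nearly $n^{4/5}$ others.

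(ii) Around the threshold, the largest error in the rank of the fiducial bounds has the exact order $(n/K)^{5/8}(\log n)^{1/4}$.

(iii) For $K$ between the threshold and $n^{1/4}(\log n)^{-3}$, the fiducial distribution attains the complete-data limit although the NPMLE is not uniformly $\sqrt n$-consistent. The theorem therefore reaches designs that the conjecture above does not cover.

\section{Methodology}

\subsection{Setup and notation}

Let $T_1,\ldots,T_n$ be independent with a continuous distribution function $F$, $F(0)=0$, and let $\widehat F$ be their empirical distribution function. Fix $\tau>0$ with $F(\tau)<1$. We observe $(L_i,R_i)$ with $L_i<T_i\le R_i$, or $L_i=T_i=R_i$ for an exact observation. Given the sample, \citet{chk} draw $U^\star$ uniformly from
\[
\mathcal O=\{u\in(0,1)^n:\ u_i<u_j\text{ whenever }i\ne j\text{ and }R_i\le L_j\}
\]
and define the lower and upper fiducial bounds
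\[
F^L(t)=\max\{U_i^\star:R_i\le t\},\qquad F^U(t)=\min\{U_i^\star:L_i>t\},
\]
with $\max\emptyset=0$ and $\min\emptyset=1$. We write $\Ps$ for probability given the sample and $\Pr$ for the joint probability. The property under study is
\begin{equation}\label{bvm}
n^{1/2}\{F^L(\cdot)-\widehat F(\cdot)\}\to B_F(\cdot)\quad\text{in distribution on $\mathbb D[0,\tau]$, in probability.}
\end{equation}
Here $\mathbb D[0,\tau]$ is the Skorokhod space and $B_F$ is the centered Gaussian process with covariance $F(s\wedge t)-F(s)F(t)$. Thus \eqref{bvm} says that the bounded Lipschitz distance between the $\Ps$-law of the left side and the law of $B_F$ tends to zero in probability.

\subsection{A rank perspective}

Let $V_{(1)}<\cdots<V_{(n)}$ be the ordered coordinates of $U^\star$, with $V_{(0)}=0$ and $V_{(n+1)}=1$. Define ranks by $F^L(t)=V_{(N^L(t))}$ and $F^U(t)=V_{(N^U(t))}$, and rank errors by
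\[
e_L=N^L-n\widehat F,\qquad e_U=N^U-n\widehat F,\qquad e=\max(e_U,-e_L).
\]
Since $N^L<N^U$, we have $e=\max(|e_L|,|e_U|)$. By Lemma~\ref{lem:rank} in Appendix~\ref{app:rank}, the $V_{(j)}$ are ordinary uniform order statistics. They produce the Brownian bridge, and the whole effect of censoring is carried by the rank errors.

\section{Theoretical results}

\subsection{Bernstein-von Mises theorem under Assumption~\ref{as:1}}

We first record what can be said with no model for the censoring mechanism.

\begin{assumption}\label{as:1}
$n^{-1/2}\sup_{t\le\tau}\#\{i:L_i\le t<R_i\}\to0$ in probability.
\end{assumption}

\begin{proposition}\label{prop:any}
Under Assumption~\ref{as:1}, \eqref{bvm} holds for $F^L$ and for $F^U$. The assumption is satisfied if $n^{1/2}\max\{F(R_i)-F(L_i):L_i\le\tau\}\to0$ in probability.
\end{proposition}

For a bounded density this replaces the factor $n^2$ of \citet{chk} by $n^{1/2}$. Some control of the density is needed, there as here, to pass from lengths to probabilities: if $F(t)=1/\log(1/t)$ near zero, then $(0,n^{-3}]$ has probability $1/(3\log n)$. No weaker bound on the lengths alone is sufficient. Indeed, let $F$ be uniform and inspect all subjects on a common grid of mesh $cn^{-1/2}$. Just before the first inspection $F^L=0$ while $n^{1/2}\widehat F\to c$, so \eqref{bvm} fails.

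\subsection{Sharp Bernstein-von Mises theorem under Assumption~\ref{as:2}}

Far fewer inspections suffice when their times vary between subjects.

\begin{assumption}\label{as:2}
Each subject has $K=K_n\ge1$ inspection times. All inspection times are independent, independent of the event times, and have a continuous distribution function $G$ with $G(0)=0$. The endpoints $L_i,R_i$ are the neighbors of $T_i$ among $0$, $\infty$ and the inspection times of subject $i$. For some $\tau'>\tau$, both $F$ and $G$ have positive Lipschitz densities on $[0,\tau']$.
\end{assumption}

The distributions $F$ and $G$ do not depend on $n$. The support of $G$ may end before that of $F$, so a positive fraction of the sample may be right-censored.

\begin{theorem}\label{main}
Suppose Assumption~\ref{as:2} holds. Then \eqref{bvm} holds if and only if
\begin{equation}\label{threshold}
\frac{K}{n^{1/5}(\log n)^{2/5}}\to\infty.
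\end{equation}
Under \eqref{threshold}, it also holds for $F^U$ and for any measurable choice of a distribution function between $F^L$ and $F^U$. If \eqref{threshold} fails, and $F_n$ is any function of the sample with $\sup_{t\le\tau}|F_n(t)-F(t)|=O_P(n^{-1/2})$, then $n^{1/2}(F^L-F_n)$ does not converge, in the sense of \eqref{bvm}, to a process with continuous paths.
\end{theorem}

Under \eqref{threshold}, the fiducial $\alpha$-quantile of either bound at $t\in(0,\tau]$ is therefore
\[
\widehat F(t)+z_\alpha[F(t)\{1-F(t)\}/n]^{1/2}+o_P(n^{-1/2}),
\]
where $z_\alpha$ is the normal quantile. The fiducial median is equivalent to $\widehat F(t)$, and fiducial confidence intervals have asymptotically exact coverage and complete-data length. The threshold comes from the following result.

\begin{theorem}\label{thm:rank}
Suppose Assumption~\ref{as:2} holds, and let $\eta_*=(n/K)^{5/8}(\log n)^{1/4}$. There are constants $c,C>0$ such that:
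\begin{enumerate}[label=(\alph*)]
\item if $n^{1/5}\le K\le n^{2/3}$, then $\Pr\{\sup_{t\le\tau}e(t)\le C\eta_*\}\to1$;
\item if $1\le K\le n^{1/4}$, then $\Pr\{\sup_{t\le\tau}|e_L(t)|\ge c\eta_*\}\to1$.
\end{enumerate}
\end{theorem}

Condition \eqref{threshold} is the same as $\eta_*=o(n^{1/2})$. The following heuristic explains the exponents. Measure time and height in ranks, and let $D=n/K$. The bound $F^L$ jumps about once in every $D^{1/2}$ units. Displacing it by $\eta$ over a window of length $\ell$ costs about $\eta^2/(\ell D^{1/2})$ in log-volume of the jump heights and $\eta^2\ell D^{-2}\log n$ in log-likelihood. The two costs balance at $\ell=D^{3/4}(\log n)^{-1/2}$. They then equal $\log n$, the largest cost that occurs among polynomially many windows, at $\eta=\eta_*$.

The upper bound is proved by a maximum principle. It uses the comparison inequality of \citet{holley} and \citet{preston}, exponential tilting, and an approximate form of the self-consistency equation of \citet{turnbull}. The lower bound adapts the method of two opposite deformations used in proofs of Mermin-Wagner theorems \citep{pfister,richthammer,mp}, together with the first moment bound for increasing subsequences \citep{hammersley}.

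\subsection{Comparison with the nonparametric maximum likelihood estimator}

The NPMLE maximizes the fiducial plausibility \citep[Proposition~3.1]{chk}. It nevertheless needs more inspections than the fiducial distribution does.

\begin{proposition}\label{prop:mle}
Suppose Assumption~\ref{as:2} holds and $n^{1/5}\le K\le n^{1/4}(\log n)^{-3}$. With probability tending to one, every NPMLE $\widetilde F$ satisfies $\sup_{t\le\tau}|\widetilde F(t)-F(t)|>n^{-1/2}\log n$.
\end{proposition}

\appendix
\numberwithin{equation}{section}
\bigskip
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Lemma~\ref{lem:rank} and proof of Proposition~\ref{prop:any}}\label{app:rank}

The first assertion below is well known \citep{stanley,loots}.

\begin{lemma}\label{lem:rank}
The $V_{(j)}$ are uniform order statistics, independent of the sample and of the ranks. Moreover, $e(t)\le1+\#\{i:L_i\le t<R_i\}$. If $\sup_{t\le\tau}e(t)=o_P(n^{1/2})$, then \eqref{bvm} holds for $F^L$, $F^U$ and any measurable choice between them.
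\end{lemma}

\begin{proof}
Up to a null set, $\mathcal O$ is a disjoint union of congruent simplices, one for each admissible ordering. This gives the first assertion. Since $U_i^\star<U_j^\star$ when $R_i\le t<L_j$, the numbers $N^L(t)$ and $N^U(t)-1$ lie between $\#\{R_i\le t\}$ and $\#\{L_i\le t\}$. So does $n\widehat F(t)$, which gives the second. If $\sup e=o_P(n^{1/2})$, asymptotic equicontinuity of the uniform quantile process shows that $n^{1/2}(F^L-\widehat F)$ and $n^{1/2}(F^U-\widehat F)$ both equal $n^{1/2}(V_{(n\widehat F)}-\widehat F)+o_P(1)$, uniformly on $[0,\tau]$. The quantile process tends to a Brownian bridge, and $\widehat F\to F$ uniformly almost surely. The conditional law of the leading term therefore tends to that of $B_F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
The first claim follows from the lemma. If $\omega_n$ is the maximum in the second claim, then $L_i\le t<R_i$ implies $|F(T_i)-F(t)|\le\omega_n$. By equicontinuity of the empirical process, there are at most $2n\omega_n+o_P(n^{1/2})$ such $i$, uniformly in $t\le\tau$.
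\end{proof}

\section{Rescaling, Lemma~\ref{lem:basic} and its proof}\label{app:basic}

Assumption~\ref{as:2} is in force from now on. Reducing $\tau'$, we may assume $F(\tau'),G(\tau')<1$. Change time by a continuous strictly increasing map that equals $nF$ on $[0,\tau']$. This leaves $\mathcal O$ unchanged, and we keep the same letters for the transformed objects. Let $s_0<s_1<\cdots<s_5$ be equally spaced, where $s_0$ and $s_5$ are the images of $\tau$ and $\tau'$. Put
\begin{gather*}
Y_i=nU_i^\star,\quad X^L=nF^L,\quad X^U=nF^U,\quad \Delta_i=R_i-L_i,\quad w_i=1/\Delta_i,\\
D=n/K,\quad \Lambda=\log n,\quad H=D\Lambda^2,\quad \epsilon=D^{1/2}\Lambda^3.
\end{gather*}
Positive constants $c,C$ may change from line to line, $n$ is large, and $\tO(x)$ denotes a quantity bounded in absolute value by $x\Lambda^C$.

On $[0,s_5]$ the event times have density $1/n$. The inspection times have a density $\gamma\asymp1/n$ with Lipschitz constant $O(n^{-2})$, and their intensity is $\lambda=K\gamma\asymp1/D$. Call $(l,r)$ a gap if $l<r$ are consecutive among $0$, $\infty$ and the inspection times of one subject. Let $\Gamma$ be the mean measure of the gaps of one subject. Both of its marginals have density $\lambda$ on $(0,s_5]$. For $r\le s_5$,
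\begin{equation}\label{intensity}
n\Pr(L_i\in dl,R_i\in dr)=(r-l)\Gamma(dl,dr),\qquad \Gamma(dl,dr)=g(l,r)\,dl\,dr+g_0(r)\delta_0(dl)\,dr,
\end{equation}
where $g(l,r)=K(K-1)\gamma(l)\gamma(r)(1-\int_l^r\gamma)^{K-2}$ and $g_0(r)=K\gamma(r)(1-\int_0^r\gamma)^{K-1}$. Hence
\begin{equation}\label{gbounds}
c\exp(-Cu/D)\le D^2g(l,l+u),\ Dg_0(u)\le C\exp(-cu/D),
\end{equation}
except that $g=0$ when $K=1$. The Lipschitz constants of $g$ and $g_0$ are $O(D^{-3})$ and $O(D^{-2})$.

Until the end of Appendix~\ref{app:upper}, assume $n^{1/5}\le K\le n^{2/3}$, so that $n^{1/3}\le D\le n^{4/5}$. Gaps with $l\le s_4$ and $r-l>H$ have total mass smaller than any power of $n$, and we suppress their contribution to integrals. Let $\Gamma_t$ be the restriction of $\Gamma$ to $\{l\le t<r\}$, a probability measure. For $t\le s_3$, each marginal of $\Gamma_t$ is at most
\begin{equation}\label{marginal}
CD^{-1}\exp(-c|s-t|/D)\,ds+C\exp(-ct/D)\,\delta_0(ds).
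\end{equation}

For a given $t$, let $\cA_t=\{i:L_i\le t<R_i\}$, $\cA_t'=\{i\in\cA_t:\Delta_i\ge D^{1/2}\}$ and $p_i=(t-L_i)/\Delta_i$. Let $Z(s)=X^L(s)$ for $s\le t$ and $Z(s)=X^U(s)$ for $s>t$. The symbol $\bullet$ stands for $L$ or $U$.

\begin{lemma}\label{lem:basic}
With probability tending to one, the following hold, with (v) and (vi) holding for all integers $t\in[1,s_3]$.
\begin{enumerate}[label=(\roman*)]
\item $\Delta_i\le H$ whenever $L_i\le s_4$, and $e\le CH$ on $[0,s_4]$.
\item Each of $n\widehat F(s)-s$ and $X^\bullet(s)-s-e_\bullet(s)$ varies by at most $\epsilon$ as $\bullet$ ranges over $\{L,U\}$ and $s$ over any subinterval of $[0,s_4]$ of length $4H$.
\item $X^U(s)\le X^L(s+\epsilon)+\epsilon$ for $0\le s\le s_3$.
\item $e=\tO(D^{3/5})$ on $[0,D^{3/5}]$.
\item With $\xi(s)=Z(s)-X^\bullet(t)-(s-t)$, there are $q_i\in[0,1]$ such that
\[
e_\bullet(t)=\sum_{i\in\cA_t'}(q_i-p_i)+O(\epsilon),\qquad q_i-p_i=-w_i\{(1-q_i)\xi(L_i)+q_i\xi(R_i)\}.
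\]
\item $\sum_{\cA_t'}w_i^2=\tO(1/D)$. If $\phi(p)$ is $1$, $p$ or $1-p$, and $v$ is any function whose supremum norm and total variation within distance $H$ of $t$ are at most $V$, then
\[
\sum_{i\in\cA_t'}w_i\phi(p_i)v(L_i)=\int\phi\Big(\frac{t-l}{r-l}\Big)v(l)\,d\Gamma_t+\tO(VD^{-1/2}).
\]
The same holds with $v(R_i)$ and $v(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the exponential tail of the gaps, a binomial bound and Lemma~\ref{lem:rank}. For (ii), write
\[
X^\bullet(s)-s-e_\bullet(s)=\{nV_{(N^\bullet(s))}-N^\bullet(s)\}+\{n\widehat F(s)-s\}.
\]
The ranks involved differ by at most $CH$. Bernstein's inequality and a union bound show that both terms vary by $O(H^{1/2}\Lambda)=o(\epsilon)$.

There are no constraints between members of $\cA_t$. Hence, given the sample and the other coordinates,
\begin{equation}\label{gibbs}
Y_i,\ i\in\cA_t,\quad\text{are independent and uniform on }(X^L(L_i),X^U(R_i)).
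\end{equation}
These ranges, and also $X^L(t)$ and $X^U(t)$, are functions of the other coordinates. Under (i) and (ii), the ranges have length at most $CH$.

For (iii), let $j\le s_3+1$ be a positive integer. By \eqref{intensity}, \eqref{gbounds} and a binomial bound, at least $c\epsilon$ observations have $j<L_i\le j+\epsilon/2<R_i$, simultaneously for all $j$. By \eqref{gibbs}, the probability that their ranges are at most $CH$ and none of their $Y_i$ is within $\epsilon$ of its lower limit is at most $\exp(-c\epsilon^2/H)=\exp(-c\Lambda^4)$. A union bound gives (iii).

For (iv), put $b=2D^{3/5}$. With probability tending to one, at most $Cb^2/D$ observations have $R_i\le2b$, and the set $\cA=\{i:b<L_i\le2b<R_i\}$ has at least $cb$ members. The coordinates outside $\cA$ have a density proportional to $\prod_{\cA}\{X^U(R_i)-X^L(L_i)\}$ on the set where their own constraints hold. Halving all $Y_i$ with $R_i\le2b$ preserves these constraints and has Jacobian at least $2^{-Cb^2/D}$. Consider the event that $X^L(b)\ge b\Lambda^3$ and all factors of the product are at most $CH$. There the halving multiplies each factor by at least $1+cb\Lambda/D$. The event thus has fiducial probability at most $2^{Cb^2/D}\exp(-cb^2\Lambda/D)\to0$. Now (iv) follows from (ii), (iii) and $X^L(0)=e_L(0)=0$.

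The size of $\cA_t\setminus\cA_t'$ has bounded mean, so it is at most $\Lambda^2$ for all $t$ with probability tending to one. For (v), let $q_i$ be the probability under \eqref{gibbs} that $Y_i<X^\bullet(t)$. Then $(1-q_i)Z(L_i)+q_iZ(R_i)=X^\bullet(t)$, which is the second identity. Up to an error of one,
\[
e_\bullet(t)=\sum_{i\in\cA_t}[1\{Y_i<X^\bullet(t)\}-1\{T_i\le t\}].
\]
Given the intervals, these $T_i$ are independent and uniform on them. Two applications of Hoeffding's inequality, with $|\cA_t|\le CH$, give the first identity.

For (vi), first take $v=1_{[0,s]}$. The terms are independent and at most $D^{-1/2}$, and $E\sum_{\cA_t'}w_i^2\le C\Lambda/D$. By \eqref{intensity}, the mean of the sum is the stated integral restricted to $r-l\ge D^{1/2}$. The omitted mass is $O(D^{-1/2})$. Bernstein's inequality at integer $s$, followed by monotonicity, gives a uniform error $\tO(D^{-1/2})$. Integration by parts extends this to all $v$. The bound on $\sum w_i^2$ follows from the same inequality, the terms being at most $1/D$.
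\end{proof}

\section{Lemma~\ref{lem:local} and its proof}

Fix a constant $B\ge1$. For $D^{3/5}\le t\le s_3$ and a constant $c_0\in(0,1]$ chosen below, define
\[
\theta=\lambda(t)^{1/2},\quad a=\frac{\Lambda}{D^2}+\frac1{Dt},\quad \ell=c_0\Big(\frac\theta a\Big)^{1/2},\quad \eta=\Big(\frac{\ell\Lambda}{\theta}\Big)^{1/2},\quad m=\theta\ell,
\]
and $\Omega_t=\{s>0:D^{19/20}\le|s-t|\le BD\}$. Then $\theta\asymp D^{-1/2}$, $\theta\eta=(m\Lambda)^{1/2}$, $\eta/\ell=(\Lambda/m)^{1/2}$, and
\begin{equation}\label{scales}
D^{11/20}\lesssim\ell\lesssim D^{3/4},\qquad D^{21/40}\lesssim\eta\lesssim\eta_*,\qquad m\gtrsim D^{1/20},\qquad \ell/t\lesssim D^{-1/20}.
\end{equation}
The next lemma says that a line which nearly touches the fiducial bounds from one side at $t$ is also close to them, on average, away from $t$.

\begin{lemma}\label{lem:local}
There are constants $c_0,C_0$ such that the following holds with probability tending to one. Let $t\in[D^{3/5},s_3]$ be any integer and $P$ any affine function with slope in $[1/2,2]$. Suppose that, on $\{s\ge0:|s-t|\le2H\}$, either $X^U\le P$ and $P(t)-X^U(t)\le\eta$, or $X^L\ge P$ and $X^L(t)-P(t)\le\eta$. Then $d=|P-Z|$ satisfies
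\begin{equation}\label{force}
\frac{d(0)\wedge t}{Dt}\,1\{t\le BD\}+\frac1{D^2}\int_{\Omega_t}\frac{d(s)\wedge|s-t|}{|s-t|}\,ds\le C_0a\eta.
\end{equation}
\end{lemma}

\begin{proof}
We work on the event that $\Delta_i\le H$ whenever $L_i\le s_4$, and show that the failure probability for each $t$ is $O(n^{-2})$. A large constant $A$ will be chosen after $c_0$, and $C_0$ after $A$. In this proof, the constants $c,C,c_1,C_1$ do not depend on $c_0$, $A$ or $C_0$.

\medskip\noindent\emph{Step 1: the data near $t$.}
Let $J=(t-\ell,t+\ell]$, let $J'$ be its middle half, and let $\cI$ be the set of observations with an endpoint in $J$. Put $\underline\Delta=\eta m^{-1/4}$ and $\overline\Delta=\eta\Lambda^{1/4}$. Call a member of $\cI$ tiny if $\Delta_i<\underline\Delta$, long if $\Delta_i\ge\overline\Delta$, and short otherwise. With probability $1-O(n^{-2})$, the following statements and their mirror images about $t$ hold.
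\begin{enumerate}[label=(W\arabic*),leftmargin=3.2em]
\item There are at most $k_0$ tiny and at most $\Lambda$ short observations, where $k_0$ is an absolute constant.
\item $\sum_{\rm long}w_i^2\le Cc_0^2\Lambda/\eta^2$.
\item For every interval $I\subset J$,
\[
\Big|\sum_{\rm long}w_i(1\{R_i\in I\}-1\{L_i\in I\})\Big|\le\frac{C\theta\eta}{\ell},\qquad
\Big|\sum_{\text{not tiny}}w_i1\{R_i\in I\}-\theta^2|I|\Big|\le\theta.
\]
\item For every interval of length $\eta$ in $\Omega_t$, at distance $u$ from $t$, at least $c\ell\eta u/D^2$ observations have one endpoint in it and the other in $J'$. If $t\le BD$, at least $c\ell t/D$ have one endpoint at the time origin and the other in $J'$.
\item $\sum\{w_i:t<L_i\le t+\eta,\ R_i>t+\ell\}\ge\theta^2\eta/2$.
\end{enumerate}
(In (W4) no mirror image is needed, since the statement does not distinguish left and right endpoints.)

To verify these, note that for $x\le\ell$ the expected number of members of $\cI$ with $\Delta_i<x$ is at most $C\ell x^2/D^2\le C(x/\eta)^2$. This is $O(n^{-1/120})$ at $x=\underline\Delta$ and $O(\Lambda^{1/2})$ at $x=\overline\Delta$, so binomial tails give (W1). By \eqref{intensity} and \eqref{gbounds},
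\[
E\sum_{\rm long}w_i^2\le Ca\ell=Cc_0^2\Lambda/\eta^2.
\]
The terms are at most $\Lambda^{-1/2}\eta^{-2}$, so Chernoff's bound gives (W2).

The same variance bound and Bernstein's inequality show that $\sum_{\rm long}w_i1\{R_i\in I\}$ and $\sum_{\rm long}w_i1\{L_i\in I\}$ are within $C\Lambda/\eta=C\theta\eta/\ell=o(\theta)$ of their means. Uniformity in $I$ follows by using a unit grid. Without the restriction on lengths, both means would be $\int_I\lambda$. In their difference, the excluded gaps inside $I$ cancel, and those straddling an end of $I$ have mass $O(\overline\Delta^2/D^2)=o(\Lambda/\eta)$. This proves the first part of (W3). In the second part, the excluded gaps contribute $O(\ell\overline\Delta/D^2)$, the variation of $\lambda$ contributes $O\{\ell^2/(nD)\}$, and the short observations contribute at most $\Lambda/\underline\Delta$. All three are $o(\theta)$.

The counts in (W4) have means of at least the stated orders, which are $\gtrsim D^{1/40}$ by \eqref{scales}. The sum in (W5) has mean $\{1+o(1)\}\theta^2\eta$ and terms at most $2/\ell$. Chernoff's bound gives both statements.

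Fix such data. Reflecting time and height exchanges the two cases of the lemma, and from now on we use only (W1)--(W5) and \eqref{scales}. It suffices to treat the case $X^U\le P$.

\medskip\noindent\emph{Step 2: reduction to fixed limits.}
Delete the tiny observations. Deleting one observation does not increase the number of admissible orderings, so it multiplies the volume of $\mathcal O$ by at most $n$. The sections of $\mathcal O$ in the deleted coordinate have length at most one. Hence an event in the remaining coordinates has fiducial probability at most $n^{k_0}$ times its probability after deletion. From now on $\cI$ contains no tiny observations.

Condition on the coordinates outside $\cI$. They determine $Z(s)$ for $|s-t|\ge\ell$, and these values do not involve the deleted observations. Fix $P$ such that $Z\le P$ for $\ell\le|s-t|\le2H$ and \eqref{force} fails. It suffices to show that the event
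\[
\mathcal B=\{Y_i\ge P(t)-\eta\text{ for all }i\in\cI\text{ with }L_i>t\}
\]
has conditional probability at most $n^{-k_0-2}$. These events are nested as $P$ varies, so no union bound over $P$ is needed.

Apply $P^{-1}$ to the heights. This changes $d$ and the tolerance $\eta$ by factors of at most two, and makes $P$ the identity. Then translate time and height together so that $J=(0,2\ell]$ and $t=\ell$. The conditional law is uniform, subject to the order constraints within $\cI$ and to $Z(L_i\wedge0)<Y_i<Z(R_i\vee2\ell)$.

For an observation with one endpoint in $J'$ and the other endpoint $o_i$ in the set $\Omega_t$ or at the original time origin, put $d_i=\mu\min\{d(o_i),\Delta_i/2\}$, where $\mu\in[0,1]$. Such observations are long. For all others put $d_i=0$. Let $w_i'=1/(\Delta_i+d_i)$ if $L_i\le0$, and $w_i'=1/(\Delta_i-d_i)$ otherwise. When $\mu=1$,
\[
|w_i'-w_i|\ge c\{d(o_i)\wedge|o_i-t|\}/|o_i-t|^2.
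\]
Cut each component of $\Omega_t$ into cells of length $\eta$, starting from its left end. Since $Z$ is nondecreasing, the supremum of $d$ over a cell exceeds its infimum over the preceding cell by at most $2\eta$. The first cell contributes at most $\eta$ to the integral in \eqref{force}. Thus (W4) and the failure of \eqref{force} give $\sum|w_i'-w_i|\ge c\ell(C_0a\eta-C\eta\Lambda/D^2)$ at $\mu=1$. Since $a\ell=c_0^2\theta/\ell$, for $C_0$ large we can choose $\mu$ so that
\begin{equation}\label{totalforce}
\sum_{i\in\cI}|w_i'-w_i|=A\theta\eta/\ell.
\end{equation}

Now raise the limits on the $Y_i$ to
\[
(L_i\wedge0)-d_i1\{L_i\le0\}<Y_i<(R_i\vee2\ell)-d_i1\{R_i>2\ell\}.
\]
The Holley-Preston inequality states that if two probability densities on $\mathbb R^k$ satisfy $f_1(y)f_2(y')\le f_1(y\wedge y')f_2(y\vee y')$ for all $y,y'$, then $f_2$ gives every increasing event at least the probability that $f_1$ does \citep{preston,kr}. It applies to the old and new uniform laws, because coordinatewise minima and maxima preserve order constraints. As $\mathcal B$ is increasing, we may work with the new limits.

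\medskip\noindent\emph{Step 3: a product measure.}
Let $\cR=\{i\in\cI:R_i\in J\}$. For $s\in J$, let $x(s)=0\vee\max\{Y_i:i\in\cR,R_i\le s\}$, and let $y_i\ge0$ be the jump of $x$ at $R_i$. Call $i\in\cR$ a record if $y_i>0$. Put $h(s)=x(s)-s$ on $J$ and $h=0$ elsewhere, and let $z_i=w_i'\{h(R_i)-h(L_i)\}$. Given $x$, the non-record coordinates in $\cI$ range freely over intervals of lengths $(1+z_i)/w_i'$. Integrating them out shows that the law of $(y_i)_{i\in\cR}$ is proportional to
\[
1\{h(2\ell)<0\}\prod_{\text{non-records in }\cI}(1+z_i)\ \prod_{i\in\cR}\{\delta_0(dy_i)+w_i'\,dy_i\}.
\]
Up to a constant, $\sum_{\cI}z_i=\sum_{\cR}\sigma(R_i)y_i$, where
\[
\sigma(s)=\sum_{i\in\cI}w_i'(1\{s\le R_i\le2\ell\}-1\{s\le L_i\le2\ell\}).
\]
Write $\sigma=\sigma_0+\sigma_1+\sigma_2$, where $\sigma_0$ uses the weights $w_i$ of the long observations, $\sigma_1$ the weights $w_i'-w_i$, and $\sigma_2$ the short observations. By (W3), $|\sigma_0|\le C\theta\eta/\ell$. By \eqref{totalforce}, $\sigma_1$ increases from $-A\theta\eta/\ell$ to $0$, and all of its increase takes place in $J'$. Finally, $\sigma_2$ is $\sum_{\rm short}w_i1_{(L_i,R_i]}$ plus a constant, and both of these are $o(\theta)$.

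Let $\Pi$ be the law under which the $y_i$ are independent, with laws proportional to
\[
\delta_0(dy)+w_i'\exp(-\vartheta_iy)\,dy,\qquad \vartheta_i=\theta'-\sigma(R_i).
\]
Then $E_\Pi y_i=w_i'/\{\vartheta_i(\vartheta_i+w_i')\}$. Both $\sigma$ and $\max w_i'$ are $o(\theta)$, and $\sum_\cR w_i'\sim2\ell\theta^2$. By continuity we can choose $\theta'\sim\theta$ with $E_\Pi h(2\ell)=0$. The law of interest is $\Xi\,d\Pi/E_\Pi\Xi$, where
\[
\Xi=1\{h(2\ell)<0\}\exp\{\theta'h(2\ell)\}\prod_{\rm records}\exp(-z_i)\prod_{\text{non-records}}(1+z_i)\exp(-z_i).
\]

We now evaluate $E_\Pi x(s)=\sum_{R_i\le s}E_\Pi y_i$. Replacing each term by $w_i/\vartheta_i^2$ costs $O(1/\theta)=o(\eta)$ in total, by (W1), (W2) and \eqref{totalforce}. By (W3), removing $\sigma_0$ from $\vartheta_i$ costs at most $C\eta$. Removing the nonconstant part of $\sigma_2$ costs at most
\[
C\theta^{-3}\sum_{\rm short}w_i(\theta^2\Delta_i+\theta)\le C\Lambda/\theta=o(\eta).
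\]
What remains is $\theta^{-2}\sum_{R_i\le s}w_i\rho(R_i)$, where $\rho=\theta^2(\theta''-\sigma_1)^{-2}$ for a constant $\theta''\sim\theta$. As $\rho$ is bounded and monotone, (W3) shows that this is $\int_0^s\rho+O(1/\theta)$. Let $\bar\rho$ be the average of $\rho$ over $J$. Since $E_\Pi h(2\ell)=0$,
\[
\Big|E_\Pi h(s)-\int_0^s(\rho-\bar\rho)\Big|\le C\eta.
\]
The function $\rho$ increases by $\{2+o(1)\}A\eta/\ell$, all within $J'$. Hence $\int_0^\ell(\rho-\bar\rho)\le-\{1/2+o(1)\}A\eta$. For $A$ large we obtain
\begin{equation}\label{mean}
\sup_J|E_\Pi h|\le CA\eta,\qquad E_\Pi h(\ell+\eta)\le-A\eta/3.
\end{equation}
Moreover $E_\Pi y_i^k\le k!\,w_i'/\vartheta_i^{k+1}$. Bernstein's maximal inequality therefore applies with variance factor $C\ell/\theta=C\eta^2/\Lambda$ and scale $C/\theta$, and gives
\begin{equation}\label{conc}
\Pi\Big(\sup_J|h-E_\Pi h|\ge A\eta/6\Big)\le2n^{-c_1A^2}.
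\end{equation}

\medskip\noindent\emph{Step 4: the correction factor.}
Let $S=\sum_{\rm records}\min(1,2\ell w_i')$. On $\{h(2\ell)<0\}$ we have $z_i\ge-1$ for all $i$, and $z_i\ge-2\ell w_i'$ for $i\in\cR$. Thus $\Xi\le\exp(S)$. Since $\Pi(y_i>0)\le2w_i/\theta$, (W1) and (W2) give
\begin{equation}\label{second}
E_\Pi\Xi^2\le E_\Pi\exp(2S)\le\exp\Big(\frac{C\ell}\theta\sum_{\rm long}w_i^2+\frac{C\Lambda}{\theta\underline\Delta}\Big)\le C.
\end{equation}

Next we bound $E_\Pi\Xi$ from below. Under $\Pi$, the variable $h(2\ell)$ is centered with variance $\asymp m/\theta^2$, and the third absolute central moments of its terms sum to $O(m/\theta^3)$. By the Berry-Esseen theorem, $\Pi\{-C/\theta<h(2\ell)<0\}\ge cm^{-1/2}$ for a large enough $C$. For a short observation, the increment of $h$ over $(L_i,R_i]\cap J$ has mean $o(\Delta_i)$ by (W3). It exceeds $\Delta_i/4$ in absolute value with probability at most $2\exp(-c\theta\underline\Delta)$, which is smaller than any power of $n$. Also $\Pi(S>\Lambda)\le Cn^{-2}$ by \eqref{second}.

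Combine these facts with \eqref{mean} and \eqref{conc}, taking $c_1A^2\ge2$. On an event of $\Pi$-probability at least $1/n$,
\[
-C/\theta<h(2\ell)<0,\qquad \sup_J|h|\le CA\eta,\qquad S\le\Lambda,\qquad \max_{\cI}|z_i|\le1/2.
\]
For long observations the last bound follows from $|z_i|\le CA\eta w_i\le CA\Lambda^{-1/4}$. On this event, $\log(1+z)-z\ge-z^2$, (W1) and (W2) yield
\[
\log\Xi\ge-C-S-\sum_{\cI}z_i^2\ge-(2+C_1c_0^2A^2)\Lambda.
\]
Hence $E_\Pi\Xi\ge n^{-3-C_1c_0^2A^2}$. By the Cauchy-Schwarz inequality and \eqref{mean}--\eqref{second}, the event $\{h(\ell+\eta)\ge-A\eta/6\}$ has probability at most
\[
Cn^{3+C_1c_0^2A^2-c_1A^2/2}
\]
under the law of interest. Choose $c_0$ with $C_1c_0^2\le c_1/4$, and then $A>24$ so large that this is $o(n^{-k_0-2})$.

Finally, given $x$, the coordinates in (W5) are independent and uniform on intervals with lower limits $x(L_i)\le x(\ell+\eta)$ and lengths at most $3\Delta_i$. Except with probability $\exp(-\theta^2\eta^2/6)=\exp(-m\Lambda/6)$, one of them is at most $x(\ell+\eta)+\eta$. If $h(\ell+\eta)<-A\eta/6$, this is less than $\ell-2\eta$, and $\mathcal B$ does not occur.
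\end{proof}

\section{Proof of Theorem~\ref{thm:rank}(a)}\label{app:upper}

\begin{proof}
We argue deterministically on the events of Lemmas~\ref{lem:basic} and~\ref{lem:local}. Roman numerals refer to Lemma~\ref{lem:basic}. The constant $B$ is chosen so large that the measure \eqref{marginal} gives mass at most $1/20$ to $\{|s-t|>BD\}$.

\medskip\noindent\emph{Step 1: a touching line.}
Let $k\in\{0,2\}$ and $\psi(s)=CHn^{-2}(s-s_k)_+^2$. Let $t$ maximize $e-\psi$ over the integers in $[0,s_{k+1}]$, and put $M=e(t)$. By (i), a large $C$ ensures $t\le(s_k+s_{k+1})/2$. Monotonicity of the ranks and (ii) give $\sup_{[0,s_k]}e\le M+O(\epsilon)$. We may assume $M>\eta_*$, and then $t\ge D^{3/5}$ by (iv).

Since $D\le n^{4/5}$, we have $H^3/n^2=\tO(D^{1/2})$. Thus, for $|s-t|\le2H$,
\[
e(s)\le M+\psi'(t)(s-t)+\tO(D^{1/2}).
\]
Here $\psi'(t)=o(1)$. Also $\psi(t)\le M$, so $\psi'(t)H\le C(MH^3/n^2)^{1/2}=o(M)$. If $M=e_U(t)$, take $\bullet=U$ and the upper signs below. Otherwise take $\bullet=L$ and the lower signs. By (ii) and \eqref{scales}, for a suitable $\epsilon'=\tO(D^{1/2})$ the line
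\[
P(s)=X^\bullet(t)+\{1\pm\psi'(t)\}(s-t)\pm\epsilon'
\]
satisfies the hypotheses of Lemma~\ref{lem:local}. Within distance $2H$ of $t$, (ii) also gives
\begin{equation}\label{dxi}
|\xi|\le4M,\qquad d=|\xi|+o(M),\qquad d(s)=M\mp e_L(s)+o(M)\quad(s\le t).
\end{equation}
If $t\le BD$, then $d(0)\sim M$. Since $\Lambda\eta=o(t)$, the first term of \eqref{force} yields
\begin{equation}\label{nearzero}
M\le C(1+t\Lambda/D)\eta_*\qquad\text{if }t\le BD.
\end{equation}

\medskip\noindent\emph{Step 2: the bound up to logarithms.}
Take $k=2$ and suppose $t>BD$. The function $\xi$ has total variation $O(H)$ within distance $H$ of $t$. By (v), (vi), \eqref{marginal} and \eqref{dxi},
\[
M\le\int\{|\xi(l)|+|\xi(r)|\}\,d\Gamma_t+\tO(D^{1/2})\le\frac CD\int_{\Omega_t}d(s)\,ds+\frac{2M}5+o(M).
\]
Since $d\le CH$, the integrand in \eqref{force} is at least $cd(s)/H$. Hence $M\le CHDa\eta=\tO(D^{5/8})$. Together with \eqref{nearzero}, this shows that $e\le M_1$ on $[0,s_2]$ for some $M_1=\tO(D^{5/8})$.

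\medskip\noindent\emph{Step 3: local averages of the error are smaller.}
Put $f=e_L1_{[0,s_2]}$ and
\[
\beta=D^{1/120},\quad b=D/\beta^3,\quad t_1=D/\beta^2,\quad t_2=D/\beta,\quad \omega=D^{5/8}/\beta.
\]
Let $\varphi$ be a fixed smooth symmetric probability density rescaled to have support $[-b,b]$, and let $\bar f=\varphi*f$. Then $|\bar f'|\le CM_1/b\le1$. We claim that
\begin{equation}\label{smooth}
\bar f=\tO(\omega)\quad\text{on }[t_1,s_1].
\end{equation}
In this step $t$ denotes a generic point.

Define the interpolation operator
\[
\cS f(t)=\int\Big\{\frac{r-t}{r-l}f(l)+\frac{t-l}{r-l}f(r)\Big\}\,d\Gamma_t.
\]
Apply (v) with $\bullet=L$ at an integer $t\in[1,s_2-H]$. We have $|\xi|\le CM_1$ and so $|q_i-p_i|\le CM_1w_i$. Replacing $q_i$ by $p_i$ inside the braces in (v) therefore costs at most $CM_1^2\sum w_i^2=\tO(D^{1/4})$. By (ii),
\[
f(t)=\sum_{i\in\cA_t'}w_i\{f(t)-(1-p_i)f(L_i)-p_ie_U(R_i)\}+\tO(D^{1/2}).
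\]
By (vi), $\sum w_i=1+\tO(D^{-1/2})$, and the other sums may be replaced by integrals at a cost $\tO(D^{1/2})$. By (ii) and (iii), $0\le e_U(s)-f(s)\le X^L(s+\epsilon)-X^L(s)+2\epsilon$, and the integral of the last expression over $[t,t+H]$ is $O(H\epsilon)$. So $e_U$ may be replaced by $f$, and
\begin{equation}\label{Sf}
\cS f(t)=\tO(D^{1/2}),\qquad 1\le t\le s_2-2H.
\end{equation}
Noninteger $t$ are included because $\cS f$ has Lipschitz constant $\tO(M_1/D)$ on this range.

The function $\cS f$ is the expected linear interpolant of $f$ through $0$ and the inspection times of one subject. The second derivative of an interpolant consists of its changes of slope at the nodes. Taking expectations and using $f(0)=0$ gives $(\cS f)''=\cL f$ in the sense of distributions, where
\[
\cL v(t)=\int_{s>0}j(t,s)\{v(s)-v(t)\}\,ds-\kappa(t)v(t),\quad j(t,s)=\frac{g(s\wedge t,s\vee t)}{|s-t|},\quad\kappa(t)=\frac{g_0(t)}t.
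\]
Fubini's theorem applies here because $f$ is a step function. For $t_1\le t\le s_2-3H$, \eqref{Sf} gives
\[
(\varphi*\cL f)(t)=(\varphi''*\cS f)(t)=\tO(D^{1/2}/b^2)=\tO(\omega/D^2).
\]

We compare this with $\cL\bar f(t)$. Let $|v|\le b$, and set $j(\cdot,s)=0$ for $s\le0$. Then
\begin{gather*}
|j(t-v,t-v+u)-j(t,t+u)|\le\frac{Cb}{D^3|u|}+\frac{C}{D^2t}1\{|t+u|\le b\},\\
|\kappa(t-v)-\kappa(t)|\le\frac{Cb}{Dt^2}+\frac{Cb}{D^2t}.
\end{gather*}
Since $f$ has total variation $O(n)$, we also have $\int\varphi(v)|f(t-v+u)-f(t-v)|\,dv\le\min(2M_1,Cn|u|)$. Integrating over $|u|\le H$, we obtain
\begin{equation}\label{Lf}
\cL\bar f(t)=\tO\Big(\frac{\omega}{D^2}+\frac{D^{5/8}b}{Dt^2}\Big).
\end{equation}
The integral term in $\cL\bar f(t)$ is always $\tO(D^{5/8}/D^2)$. For $t\in[t_1,t_2]$ we have $\kappa(t)\ge c/(Dt)$, so \eqref{Lf} gives $\bar f(t)=\tO\{D^{5/8}(t/D+b/t)\}=\tO(\omega)$.

Now let $t$ maximize $|\bar f(s)|-CM_1(s-s_1)_+/n$ over $[t_1,s_2]$, with $C$ so large that $t\le(s_1+s_2)/2$. It suffices to bound $\bar M=|\bar f(t)|$. We may assume $t>t_2$ and, changing the sign of $f$ if necessary, $\bar f(t)\ge0$. Put $\bar d=\bar M-\bar f$. The penalty varies by $O(\omega)$ within distance $H$ of $t$. For such $s$ with $s\ge t_1$,
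\[
-\min(C\omega,|s-t|)\le\bar d(s)\le2\bar M+C\omega.
\]
Also $\int_0^{t_1}j(t,s)|\bar d(s)|\,ds\le CM_1t_1/(D^2t_2)$. The negative part of $\bar d$ therefore contributes $\tO(\omega/D^2)$ to $\cL\bar f(t)$, and \eqref{Lf} implies
\begin{equation}\label{dbar}
\int j(t,s)|\bar d(s)|\,ds+\kappa(t)\bar M=\tO(\omega/D^2).
\end{equation}
If $t\le BD$, then $\kappa(t)\ge c/D^2$ and $\bar M=\tO(\omega)$.

Suppose $t>BD$. The value $\cS f(t)$ is the integral of $f$ against a probability measure bounded by twice \eqref{marginal}. For $s>t$ its density is
\[
\int_0^tg(l,s)\frac{t-l}{s-l}\,dl+g_0(s)\frac ts,
\]
and for $0<s<t$ it is $\int_{r>t}g(s,r)(r-t)/(r-s)\,dr$. The fractions are monotone in $s$ and lie in $[0,1]$, so the density has total variation $\tO(1/D)$. Replacing $f$ by $\bar f$ in the absolutely continuous part thus costs $\tO(M_1b/D)$. The range $0<s<t_1$ contributes $O(M_1t_1/D)$. From \eqref{Sf} and the choice of $B$,
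\[
\bar M\le\frac CD\int_{|s-t|\le BD}|\bar d(s)|\,ds+\frac{\bar M}5+\tO(\omega).
\]
On this range $j(t,s)\ge c/D^3$, so \eqref{dbar} gives $\bar M=\tO(\omega)$. This proves \eqref{smooth}.

\medskip\noindent\emph{Step 4: the exact order.}
Apply Step 1 with $k=0$. If $t\le D/\Lambda$, then $M\le C\eta_*$ by \eqref{nearzero}. Otherwise $a\le2\Lambda/D^2$. For $u\in[t_1,t_2]$, the point $t-u$ then lies in $\Omega_t\cap[t_1,s_1]$, and $d(t-u)\le CM_1\le u$. By \eqref{force} and \eqref{dxi},
\[
\{1+o(1)\}M\log\beta\le C\Lambda\eta_*+\Big|\int_{t_1}^{t_2}f(t-u)\frac{du}u\Big|.
\]
Replacing $f$ by $\bar f$ in the integral costs $O(M_1b/t_1)$, so the integral is $\tO(\omega)=o(\eta_*)$ by \eqref{smooth}. Since $\log\beta\asymp\Lambda$, we conclude that $M\le C\eta_*$.
\end{proof}

\section{Lemma~\ref{lem:lower} and its proof}

We keep the rescaling of Appendix~\ref{app:basic} but now assume $1\le K\le n^{1/4}$. Write $X=X^L$, with $X(\infty)=n$. Redefine $\ell=D^{3/4}\Lambda^{-1/2}$ and $m=\lfloor s_0/(16\ell)\rfloor\ge cn^{1/4}$, and put $u_j=4j\ell$ for $j=1,\ldots,m$. Let
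\[
\mathcal E_0=\Big\{\sup_{s\le s_0}|X(s)-s|\le\ell/4\Big\}.
\]

\begin{lemma}\label{lem:lower}
There is a constant $c_2>0$ such that, for any functions $b_1,\ldots,b_m$ of the sample,
\[
\Pr\Big(\mathcal E_0,\ \max_j|X(u_j)-X(u_j+2\ell)-b_j|<c_2\eta_*\Big)\to0.
\]
\end{lemma}

\begin{proof}
Put $\Delta_i^0=(R_i\wedge s_0)-L_i$. By \eqref{intensity}, the upper bounds in \eqref{gbounds} and Chebyshev's inequality, with probability tending to one,
\begin{equation}\label{lowerdata}
\sum_{L_i\le3s_0/4}(\Delta_i^0\vee\ell)^{-2}\le\frac{Cn\Lambda}{D^2},\qquad
\sum_{R_i\le s_0,\ \Delta_i>\ell}w_i\le CK,
\end{equation}
and at most $Cn\ell^2/D^2\le CnD^{-1/2}$ observations have $R_i\le s_0$ and $\Delta_i\le\ell$. In each case the mean is at most of the stated order, and the terms are nonnegative and uniformly of smaller order. Fix such data.

Call $i$ a record if $R_i<\infty$ and $Y_i>X(R_i-)$. We first bound the number of records. Let $S$ be a set of $k$ observations with $R_i\le s_0$ and $\Delta_i>\ell$, and fix the coordinates outside $S$. Suppose the resulting section of the rescaled polytope contains a point of $\mathcal E_0$. Then it contains the box $\prod_S(X(L_i),X(R_i))$ computed at that point, whose volume is at least $\prod_S(\Delta_i/2)$. If all members of $S$ are records, their coordinates increase with $R_i$, and this confines them to a set of volume $n^k/k!$. Summing over $S$, the fiducial probability that $\mathcal E_0$ holds and there are at least $k$ such records is at most $(CKn)^k/(k!)^2$. This tends to zero when $k$ is a large multiple of $(Kn)^{1/2}=nD^{-1/2}$. It therefore suffices to consider the event $\mathcal E$ in the lemma with the added requirement that at most $CnD^{-1/2}$ records have $R_i\le s_0$.

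Choose smooth functions $\chi_j$ with values in $[0,1]$, supported in $(u_j-\ell,u_j+\ell)$, equal to one within $\ell/4$ of $u_j$, and with $|\chi_j'|\le2/\ell$. Let $\zeta=2c_2\eta_*=o(\ell)$ and $\phi_{j,\pm}(y)=y\pm\zeta\chi_j(y)$. Define a map $\Phi_{j,\pm}$ of the polytope as follows. Apply $\phi_{j,\pm}$ to each record. Move every other coordinate by the increasing affine map from $(X(L_i),X(R_i))$ onto its image under $\phi_{j,\pm}$. This map is injective, preserves the constraints and the set of records, and replaces $X$ by $\phi_{j,\pm}\circ X$. Its Jacobian matrix is triangular, with determinant $\mathcal J_{j,\pm}=\prod_i(1\pm\zeta v_{ij})$, where
\[
v_{ij}=\chi_j'(Y_i)\ \text{ for records},\qquad v_{ij}=\frac{\chi_j(X(R_i))-\chi_j(X(L_i))}{X(R_i)-X(L_i)}\ \text{ otherwise}.
\]

For each $i$, at most two of the $v_{ij}$ are nonzero. On $\mathcal E_0$, records with $R_i>s_0$ and observations with $L_i>3s_0/4$ have $v_{ij}=0$. The remaining records have $|v_{ij}|\le2/\ell$, and the remaining non-records have $|v_{ij}|\le2/(\Delta_i^0\vee\ell)$. Hence, on $\mathcal E$, \eqref{lowerdata} gives
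\[
\frac{\zeta^2}m\sum_{i,j}v_{ij}^2\le\frac{C\zeta^2}m\Big(\frac{n}{D^{1/2}\ell^2}+\frac{n\Lambda}{D^2}\Big)\le Cc_2^2\Lambda.
\]
Since $\mathcal J_{j,+}\mathcal J_{j,-}\ge\exp(-2\zeta^2\sum_iv_{ij}^2)$, the geometric mean of the $2m$ Jacobians is at least $n^{-Cc_2^2}$. So is their arithmetic mean.

On $\mathcal E_0$, the map $\Phi_{j,\pm}$ changes $X(u_j)-X(u_j+2\ell)$ by $\pm\zeta$ and leaves the other $m-1$ differences unchanged. The $2m$ images of $\mathcal E$ are therefore disjoint, and $1\ge2mn^{-Cc_2^2}\Ps(\mathcal E)$. Choosing $c_2$ with $Cc_2^2\le1/8$ completes the proof.
\end{proof}

\section{Proofs of Theorem~\ref{thm:rank}(b) and Theorem~\ref{main}}

For $K\le n^{1/4}$, the length $\ell$ of Lemma~\ref{lem:lower} satisfies $\ell\ge n^{9/16}\Lambda^{-1/2}$. Thus $n^{1/2}=o(\ell)$, and also $\eta_*=o(\ell)$ and $\ell=o(n)$.

\begin{proof}[Proof of Theorem~\ref{thm:rank}(b)]
Suppose $\sup_{[0,s_0]}|e_L|<c_2\eta_*/3$. Outside an event of vanishing probability, $\mathcal E_0$ then holds by Lemma~\ref{lem:rank}, and $nV_{(k)}-k$ varies by $\tO(\ell^{1/2})=o(\eta_*)$ over any $3\ell$ consecutive ranks. The event of Lemma~\ref{lem:lower} therefore occurs with $b_j=n\{\widehat F(u_j)-\widehat F(u_j+2\ell)\}$. Its probability tends to zero.
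\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Assume \eqref{threshold}. Passing to subsequences, we may suppose that either $K\le n^{2/3}$ for all $n$ or $K>n^{2/3}$ for all $n$. In the first case, Theorem~\ref{thm:rank}(a) gives $\sup e=o_P(n^{1/2})$ on $[0,\tau]$. In the second, the largest probability content of an observed interval with $L_i\le\tau$ is $O_P(\Lambda/K)=o_P(n^{-1/2})$, so Assumption~\ref{as:1} holds and gives the same bound. Lemma~\ref{lem:rank} yields all the positive assertions.

If \eqref{threshold} fails, then $K\le n^{1/4}$ and $\eta_*\ge cn^{1/2}$ along a subsequence. Suppose that $n^{1/2}(F^L-F_n)$ converges to a continuous process. It then converges under the joint law too. Hence it is bounded in probability, and $\Pr(\mathcal E_0)\to1$. Its largest increment over distances $O(\ell/n)$ in the original time is $o_P(1)$. In the rescaled time, with $b_j=n\{F_n(u_j)-F_n(u_j+2\ell)\}$, this says that
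\[
\max_j|X(u_j)-X(u_j+2\ell)-b_j|=o_P(n^{1/2})=o_P(\eta_*),
\]
contradicting Lemma~\ref{lem:lower}. Taking $F_n=\widehat F$ shows that \eqref{bvm} fails.
\end{proof}

\section{Proof of Proposition~\ref{prop:mle}}

\begin{proof}
Use the rescaled time, and let $\widetilde\Delta_i=n\{\widetilde F(R_i)-\widetilde F(L_i)\}$. The optimality conditions for an NPMLE \citep{gg} state that
\[
\widetilde\sigma(s)=\sum_i1\{L_i<s\le R_i\}/\widetilde\Delta_i\le1,
\]
with equality $\widetilde F$-almost everywhere. Put $x=n^{1/2}\Lambda$. Let $W_1,W_2,W_3$ be consecutive intervals of length $3x$ starting at $s_0/2$, and let $\cI$ be the set of observations with an endpoint in their union. Define
\[
\sigma(s)=\sum_{i\in\cI}w_i1\{L_i<s\le R_i\},\qquad \Theta=\max_{W_3}\sigma-\max_{W_1}\sigma.
\]
Since $D\ge n^{3/4}\Lambda^3$, the expected number of members of $\cI$ with $\Delta_i\le10x$ is $O(x^3/D^2)=o(1)$. Thus $10x<\Delta_i\le H$ on $\cI$ with probability tending to one, and $\sum_\cI w_i^2=O_P(x\Lambda/D^2)$.

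Suppose some NPMLE satisfies $\sup_{s\le s_0}|n\widetilde F(s)-s|\le x$. It then puts mass on both $W_1$ and $W_3$, so $\widetilde\sigma$ has maximum one on each. Observations outside $\cI$ contribute a constant to $\widetilde\sigma$ on the three intervals, and $|1/\widetilde\Delta_i-w_i|\le Cxw_i^2$ on $\cI$. Therefore
\begin{equation}\label{theta}
|\Theta|\le Cx\sum_{i\in\cI}w_i^2=O_P(x^2\Lambda/D^2)=o_P(x^{1/2}/D).
\end{equation}

On the other hand, with probability tending to one, the number of observations with an endpoint in $W_2$ and $D\le\Delta_i\le2D$ is of order $x$. Each covers one of $W_1,W_3$ and misses the other, so it adds exactly $w_i$ or $-w_i$ to $\Theta$. Condition on their indices and on all other observations. These terms are then independent and identically distributed, bounded by $1/D$, and of variance at least $c/D^2$ by \eqref{gbounds}. The Berry-Esseen theorem gives $\limsup\Pr(|\Theta|\le\delta x^{1/2}/D)\le C\delta$ for every $\delta>0$. Hence the inequality in \eqref{theta} has probability tending to zero.
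\end{proof}

\end{document}
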